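# Density estimation from real and artificial data: a reduction to regression and sharp distribution-free rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $Y=m(X)$ has a compactly supported density $f$ with smoothness $r>0$ in $L_1$. Estimation of $f$ from $n$ observations of $(X,Y)$ and $N\ge n$ further observations of $X$ is studied. The $L_1$ error of a corrected surrogate estimate is bounded in terms of the risk of the surrogate under a truncated Huber loss, which sharpens a theorem of Felber, Kohler and Krzyżak. The main result is a converse. Let $X=(U,Z)$ have an arbitrary distribution and let $Y=U+g(Z)$, where $g$ belongs to an arbitrary class of measurable $[0,1]$-valued functions. Then the optimized bound equals the minimax risk up to factors that do not depend on the class. In addition, the minimax rate is determined for Hölder smooth $m$ and $f$ of all orders $p$ and $r$, with $X$ arbitrarily distributed on $[0,1]^d$. There, artificial data can improve on the classical rate exactly when $p/d>1/(2r+1)$. The lower bounds require $n$ and the smoothness constants to be sufficiently large.

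*AMS classification:* Primary 62G07; secondary 62G20, 62C20.

*Key words:* Density estimation, $L_1$ error, minimax risk, noiseless regression, surrogate model.

## 1 Introduction

Let $X$ be the random input of an expensive deterministic model $m$, and assume that the output $Y=m(X)$ has a density $f$. We want to estimate $f$ in $L_1$ from
$$(X_1,Y_1),\dots,(X_n,Y_n),\ X_{n+1},\dots,X_{n+N},\tag{1}$$
where the $X_i$ are independent copies of $X$ and $Y_i=m(X_i)$.

For densities of smoothness $r$, the best rate obtainable from $Y_1,\dots,Y_n$ alone is $n^{-r/(2r+1)}$ (cf., e.g., Devroye and Györfi (1985)). Devroye, Felber and Kohler (2013) fitted a surrogate $m_n$ and applied a kernel estimate to the artificial outputs $m_n(X_{n+i})$. For compactly supported, Hölder continuous $f$ with exponent $r\le1$, Theorem 1 of Felber, Kohler and Krzyżak (2015) bounds the expected $L_1$ error of this estimate by a multiple of
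$$\frac1{\sqrt{Nh}}+h^r+\mathbf E\min\Big\{1,\frac{|m_n(X)-m(X)|}h\Big\},\tag{2}$$
where $h$ is the bandwidth. They deduce that artificial data improve the rate if the mean error of the surrogate is of smaller order than $n^{-(r+1)/(2r+1)}$.

Later work treats estimated input distributions and imperfect models (Bott, Felber and Kohler (2015), Kersting and Kohler (2020), Kohler and Krzyżak (2021)). In Theorem 1 of Kersting and Kohler (2020), for instance, the surrogate error still enters to first order and divided by $h$. Ditkowski, Fibich and Sagiv (2020) obtain fast rates in a different setting, with chosen grids and a nonvanishing gradient of $m$.

It is well known that a surrogate can be corrected with held-out evaluations of $m$. This idea underlies augmented estimates for missing data (Robins, Rotnitzky and Zhao (1994)), control functionals (Oates, Girolami and Chopin (2017)) and prediction-powered inference (Angelopoulos et al. (2023)). Giles, Nagapetyan and Ritter (2015) use a multilevel form of it for densities. Blanchet et al. (2023) study its optimality for moments of Sobolev functions. Our estimate is of this type, and we claim no novelty for its form.

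In this paper we identify the quantity that should replace the last term of (2). With $a=\min\{1,|m_n(X)-m(X)|/h\}$, it is
$$\mathbf E\min\Big\{a,\frac{a^2}{nh^{r+1}}\Big\}.$$
The upper bound is a short variance calculation. The main contribution is its converse. For models $Y=U+g(Z)$ with arbitrary input distribution, the bound is optimal for *every* class of $[0,1]$-valued functions $g$. No convexity, smoothness or entropy condition is imposed on the class, and no logarithm is lost.

For such a class one cannot construct a family of hard models by hand. We show instead that a density estimate which beats the bound could be used to improve a minimax regression estimate. The obstacle is that the density estimate has guarantees only when $f$ is smooth, and this must be arranged without knowing $g$.

Section 2 contains the upper bound and Section 3 the converse. In Section 4 we determine the minimax rate for Hölder smooth $m$ and $f$, without an additive input. The proofs are given in Section 5.

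## 2 The corrected density estimate

Let $B$ be a compact interval, let $r>0$ and put $k=\lfloor r\rfloor+1$. We write $\|\cdot\|_q$ for the norm of $L_q(\mathbb R)$ and $\Delta_tf=f(\cdot+t)-f$. All estimates are jointly measurable in their argument and the data.

**Definition 1.** (a) $\mathcal F(r,C)$ is the set of densities $f$ which vanish outside $B$ and satisfy $\|\Delta_t^kf\|_1\le Ct^r$ for all $t>0$.

(b) A function on $\mathbb R^d$ is *$(p,C)$-smooth* if its partial derivatives of order $\lceil p\rceil-1$ exist and are Hölder continuous with exponent $p+1-\lceil p\rceil$ and constant $C$.

Every $(r,C)$-smooth density vanishing outside $B$ lies in $\mathcal F(r,cC)$ for some $c=c(r,B)$. For $r\le1$, the classes $\mathcal F(r,C)$ also admit densities with jumps.

Let $K$ be Lipschitz continuous and vanish outside $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<k$. Put $K_h=K(\cdot/h)/h$ and $l=\lfloor n/2\rfloor$. Let $m_l$ be any estimate of $m$ based on the first $l$ pairs, and let $\bar m$ be its truncation to $B$. Define
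$$\hat f_h(y)=\frac1N\sum_{i=1}^NK_h(y-\bar m(X_{n+i}))+\frac1{n-l}\sum_{i=l+1}^n\big[K_h(y-Y_i)-K_h(y-\bar m(X_i))\big].$$
Its normalized positive part is a density with at most twice the $L_1$ error.

We measure the error of the surrogate by the loss
$$\ell_h(t)=\min\Big\{a_h(t),\frac{a_h(t)^2}{\lambda}\Big\},\qquad a_h(t)=\min\Big\{1,\frac{|t|}h\Big\},\qquad\lambda=nh^{r+1}.$$

**Theorem 1.** *Let $X$ take values in any measurable space and assume $f\in\mathcal F(r,C)$. For $n\ge2$, $N\ge1$ and $0<h\le1$,*
$$\mathbf E\|\hat f_h-f\|_1\le c_1\Big(\frac1{\sqrt{Nh}}+h^r+\mathbf E\,\ell_h\big(m_l(X)-m(X)\big)\Big),$$
*where $c_1$ depends only on $r,C,B$ and $K$.*

Since $\ell_h\le a_h$, this recovers (2) for a surrogate fitted to half the sample, under weaker assumptions on $f$. Since $\ell_h\le1/\lambda$, the choice $h=n^{-1/(2r+1)}$ gives the classical rate for $N\ge n$, however poor the surrogate is.

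## 3 Optimality for arbitrary model classes

From now on $B=[-1,2]$. Let $\mathcal G$ be a nonempty class of measurable functions from a measurable space $\mathcal Z$ to $[0,1]$. Consider
$$X=(U,Z)\in\mathbb R\times\mathcal Z,\qquad Y=U+g(Z),\qquad g\in\mathcal G.\tag{3}$$
One may think of $U$ as the output of a cheap model and of $g$ as the unknown discrepancy. The variables $U$ and $Z$ may be dependent. Put
$$R_{n,N}(\mathcal G)=\inf_{\hat f}\sup\mathbf E\|\hat f-f\|_1.$$
The infimum is over all estimates based on (1). The supremum is over all $g\in\mathcal G$ and all distributions of $X$ such that $Y$ has a density $f\in\mathcal F(r,C)$.

The corresponding regression problem involves neither $U$, nor $f$, nor additional inputs. Its minimax risk is
$$Q_j(h)=\inf_{\hat g}\ \sup_{\mathbf P_Z,\ g\in\mathcal G}\mathbf E\,\ell_h\big(\hat g(Z)-g(Z)\big).$$
Here $\hat g$ is based on $j$ independent copies of $(Z,g(Z))$, and the number $n$ in the definition of $\ell_h$ is kept fixed.

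**Theorem 2.** *For every $r>0$ there are $C_0$ and $n_0$ with the following property. For each $C\ge C_0$ there are $c_2,c_3>0$, depending only on $r$ and $C$, such that for every class $\mathcal G$ as above and all $N\ge n\ge n_0$,*
$$c_2\le\frac{R_{n,N}(\mathcal G)}{N^{-r/(2r+1)}+\inf_{0<h\le1}\{h^r+Q_n(h)\}}\le c_3.$$
*The upper bound is attained by an estimate of the form $\hat f_h$.*

The class may depend on $n$. A first consequence is a necessary and sufficient condition for artificial data to be useful.

**Corollary 1.** *In model (3) let $C\ge C_0$, $N/n\to\infty$ and $h_n=n^{-1/(2r+1)}$. Then $R_{n,N}(\mathcal G)=o(n^{-r/(2r+1)})$ if and only if there are regression estimates $\hat g_n$ with*
$$\sup_{\mathbf P_Z,\ g\in\mathcal G}\mathbf P\{|\hat g_n(Z)-g(Z)|>\epsilon h_n\}\to0\qquad\text{for every }\epsilon>0.$$

**Proof.** We have $\ell_{h_n}=h_n^ra_{h_n}^2$, so the condition says that $D_n=Q_n(h_n)/h_n^r\to0$. Note that $D_n\le1$. The loss $\ell_h$ is nonincreasing in $h$, and $\ell_{h/2}\le2^{r+3}\ell_h$. Hence for every $i\in\mathbb N$,
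$$D_n\le h_n^{-r}\inf_h\{h^r+Q_n(h)\}\le2^{-ir}+2^{i(r+3)}D_n.$$
Now apply Theorem 2. □

The accuracy needed from the surrogate is thus $o(n^{-1/(2r+1)})$, whereas (2) asks for $o(n^{-(r+1)/(2r+1)})$. Theorem 2 also yields explicit rates for classes with no smoothness. We write $\asymp$ for equality up to constant factors.

**Corollary 2.** *Let $\mathcal Z$ be countable and let $\mathcal G$ be a class of indicator functions with VC dimension $V\in[2,n]$. Under the assumptions of Theorem 2,*
$$R_{n,N}(\mathcal G)\asymp N^{-r/(2r+1)}+\min\Big\{\frac Vn,\Big(\frac V{n^2}\Big)^{r/(2r+1)}\Big\}.$$

**Proof.** The minimax error probability in noiseless classification is of order $V/n$ (Haussler, Littlestone and Warmuth (1994); Devroye, Györfi and Lugosi (1996), Theorem 14.1). Rounding a prediction to $0$ or $1$ increases its loss at most fourfold. Therefore $Q_n(h)\asymp(V/n)\min\{1,1/(nh^{r+1})\}$, and it remains to take the infimum over $h$. □

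**Remark 1.** A theorem covering all classes needs some device such as the input $U$. In Corollary 2, for example, $g(Z)$ alone never has a density.

## 4 Smooth models under an arbitrary design

For smooth models we can dispense with $U$ and prove the lower bound for Hölder smooth densities. Let $R^*_{n,N}$ be the minimax $L_1$ risk over all distributions of $X$ on $[0,1]^d$ and all $(p,C)$-smooth $m$ such that $m(X)$ has an $(r,C)$-smooth density vanishing outside $B$. With $s=p/d$, define
$$\alpha=\begin{cases}\dfrac r{2r+1}&\text{if }s\le\frac1{2r+1},\\[2mm]\dfrac{r(2s+1)}{2r+3}&\text{if }\frac1{2r+1}<s<\frac12,\\[2mm]\dfrac{2rs}{2rs+s+1}&\text{if }s>\frac1{2r+1}\text{ and }\frac12\le s\le1,\\[2mm]\dfrac{rs}{rs+1}&\text{if }s>1.\end{cases}\tag{4}$$

**Theorem 3.** *Let $p,r>0$, $d\in\mathbb N$ and $C\ge C_0(p,r,d)$. For all $N\ge n\ge n_0(p,r,d)$,*
$$R^*_{n,N}\asymp N^{-r/(2r+1)}+n^{-\alpha},$$
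*with constants depending only on $p,r,d,C$. The upper bound holds for every $C>0$, and also if $f$ is only assumed to lie in $\mathcal F(r,C)$.*

For $r\le1$, $p\le1$ and $p<d$, combining (2) with the nearest neighbor bound of Kohler and Krzyżak (2013) gives the exponent $rs/(r+1)$. This is strictly smaller than $\alpha$. For Lipschitz continuous $m$ and $f$ and large $N$ the rates compare as follows.

| | Outputs only | From (2) | Minimax rate |
|---|---|---|---|
| $d=1$ | $n^{-1/3}$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| $d=2$ | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-2/5}$ |
| $d\ge3$ | $n^{-1/3}$ | $n^{-1/(2d)}$ | $n^{-1/3}$ |

**Remark 2.** Theorems 2 and 3 concern the worst input distribution. Regular designs can permit faster rates, as in Corollary 2 of Felber, Kohler and Krzyżak (2015), and Theorem 1 applies to them too. Our bandwidths depend on the class. We do not consider their data-driven choice.

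## 5 Proofs of the main results

The letter $c$ denotes positive constants that may change from line to line. With $H(x)=\min\{x,x^2\}$ we have $\ell_h=\lambda H(a_h/\lambda)$. The loss is nondecreasing in $|t|$, nonincreasing in $h$, and satisfies
$$\ell_h(t+t')\le4\ell_h(t)+4\ell_h(t'),\qquad\ell_{h/2}\le2^{r+3}\ell_h.\tag{5}$$

We use the following classical lower bound (cf. Devroye (1987), Chapter 5). For $C$ sufficiently large, the minimax $L_1$ risk over the $(r,C)$-smooth densities vanishing outside $[0,1]$, given $j$ observations, is at least $cj^{-r/(2r+1)}$.

### 5.1 Proof of Theorem 1

Condition on the first $l$ pairs. The mean of $\hat f_h$ is then $K_h*f$. By the equivalence of the modulus of smoothness and the $K$-functional (DeVore and Lorentz (1993), Chapter 6, Theorem 2.4), we can write $f=f_1+f_2$ with
$$\|f_1\|_1+h^k\|f_2^{(k)}\|_1\le c\sup_{0<t\le h}\|\Delta_t^kf\|_1.$$
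Taylor's formula and the moment conditions on $K$ give $\|K_h*f-f\|_1\le ch^r$.

All summands of $\hat f_h$ vanish outside $B+[-1,1]$, and for such functions $\|\cdot\|_1\le c\|\cdot\|_2$. The centered first sum therefore has expected $L_1$ norm at most $c/\sqrt{Nh}$.

For the second sum put $\xi=K_h(\cdot-Y)-K_h(\cdot-\bar m(X))$ and $a=a_h(\bar m(X)-Y)$. Since $K$ is Lipschitz continuous and compactly supported,
$$\|\xi\|_1\le ca,\qquad\|\xi\|_2^2\le ca^2/h.$$
Split each summand according to whether $a>\lambda$. Use the triangle inequality on $\{a>\lambda\}$ and a variance bound on $\{a\le\lambda\}$. The centered second sum then has expected $L_1$ norm at most
$$c\,\mathbf E\{a1_{\{a>\lambda\}}\}+c\Big(\frac{\mathbf E\{a^21_{\{a\le\lambda\}}\}}{nh}\Big)^{1/2}\le cT+c\sqrt{h^rT}\le c(T+h^r),$$
where $T=\mathbf E\ell_h(\bar m(X)-Y)$. Since $Y\in B$ almost surely, truncation does not increase the loss. Taking expectations completes the proof. □

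### 5.2 Two auxiliary results

Fix $n\ge2$ and $h$, and write $\ell=\ell_h$. Let $M$ be the power of two with $n\le M<2n$, and put
$$\Lambda(e)=\frac1M\sum_{j=1}^M\ell(e_j)\qquad(e\in\mathbb R^M).$$
The constants in this subsection depend at most on $r$.

**Lemma 1.**

*(a) If a randomized estimate based on $j$ observations has maximal risk $q$, then $Q_j(h)\le2q$.*

*(b) For $2\le j\le j'$ we have $Q_j(h)\le16(j'/j)Q_{j'}(h)$.*

*(c) If $q=Q_n(h)>0$, there is a $[0,1]$-valued estimate $\bar g$ based on $3n$ observations with the following property. For all $\mathbf P_Z$ and $g\in\mathcal G$, its errors $e_j=g(z_j)-\bar g(z_j)$ at $M$ further independent copies $z_j$ of $Z$ satisfy $\mathbf E\Lambda(e)^2\le cq^2$.*

**Proof.** (a) For fixed data and argument $z$, take the lower median of the randomized prediction. With probability at least $1/2$, the randomized prediction is at least as far from $g(z)$ as this median.

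(b) Consider an estimate for $j'$ observations with maximal risk $q$, and put $\beta=(j-1)/(2j')$. Given $Z_1$, a sample of size $j'$ from $P'=\beta\mathbf P_Z+(1-\beta)\delta_{Z_1}$ can be generated by tossing $j'$ coins and using a fresh observation for each success. Condition the coins on giving at most $j-1$ successes. By Markov's inequality this event has probability at least $1/2$. Since $\mathbf P_Z\le P'/\beta$, the resulting randomized estimate has risk at most $2q/\beta$. Apply (a).

(c) Choose a $[0,1]$-valued estimate $\hat g$ with maximal risk at most $2q$. Let $g_0$ be its output on $n$ copies of the first observation. Under $(1-1/n)\delta_{z'}+\delta_z/n$, all $n$ sample points equal $z'$ with probability at least $1/4$. The risk bound for these distributions gives
$$\ell(g_0(z)-g(z))\le8nq\qquad\text{for all }z.$$

Apply $\hat g$ to three independent samples, and let $T_1,T_2,T_3$ be the conditional risks of the three outputs. Let $g_*$ be their pointwise median. At every point, two of the outputs have an error at least as large as that of $g_*$. Hence the conditional risk $T_*$ of $g_*$ satisfies
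$$T_*\le\sum_{i<j}\min\{T_i,T_j\}\le\sum_{i<j}\sqrt{T_iT_j},\qquad\mathbf ET_*^2\le36q^2.$$

Set $\bar g=g_*$ where $\ell(g_*-g_0)\le64nq$, and $\bar g=g_0$ elsewhere. By (5), we have $\ell(g_*-g)>8nq$ wherever a replacement occurs, so the loss does not increase. Also by (5), $\ell(\bar g-g)\le288nq$ everywhere. Consequently
$$\mathbf E\Lambda(e)^2\le\mathbf ET_*^2+\frac{288nq}M\,\mathbf ET_*\le cq^2.\qquad□$$

Next we encode a vector $e\in[-1,1]^M$ in a random density. This density will be smooth when $\Lambda(e)$ is small, and it will determine $e$ approximately. Assume that $J=1/h\ge8$ is a power of two. Fix three $C^\infty$ functions:

- $w:\mathbb R\to[0,1]$ vanishes outside $[1/8,7/8]$ and equals one on $[1/4,3/4]$;
- $\chi\ge0$ vanishes outside $[-1,1]$ and satisfies $\sum_{b\in\mathbb Z}\chi(\cdot-b)=1$;
- $\varphi\ne0$ vanishes outside $[0,1/2]$ and satisfies $|\varphi|\le\chi$ and $\int\varphi=0$.

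Put $f_0=w/\int w$. For $b=1,\dots,J$ let
$$\chi_b(y)=Jw(y)\chi(Jy-b)+c_bf_0(y),$$
where $c_b\in[0,1]$ makes $\chi_b$ a density. Let $\varphi_b(y)=J\varphi(Jy-b)$ if $J/4\le b<3J/4$, and $\varphi_b=0$ otherwise. Then $\chi_b\pm\varphi_b$ are densities on $[0,1]$, and $J^{-1}\sum_b\chi_b=f_0$.

Split $\{1,\dots,J\}$ into $J'=\min\{J,M\}$ blocks of equal size. Let $A_1,\dots,A_M$ be a list containing each block $M/J'$ times. Let $\omega=(\pi,\varepsilon)$ consist of a uniform random permutation $\pi$ of $\{1,\dots,M\}$ and independent uniform signs $\varepsilon_{jb}$. Define
$$\varrho_j^\pm=\frac{J'}J\sum_{b\in A_{\pi(j)}}(\chi_b\pm\varepsilon_{jb}\varphi_b),\qquad f_{\omega,e}=\frac1{2M}\sum_{j=1}^M\big[\varrho_j^+(\cdot-e_j)+\varrho_j^-\big].$$
Then $f_{\omega,e}$ is a density vanishing outside $B$. Moreover $f_{\omega,0}=f_0$ for every $\omega$, and $\mathbf E\varrho_j^\pm=f_0$.

**Lemma 2.** *There are $\gamma,\kappa\in(0,1/2)$ and $c_4,C_0>0$, depending only on $r$, such that the following holds for all $e,e'\in[-1,1]^M$.*

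*(a) If $\Lambda(e)\le\kappa h^r$, then $\mathbf P\{f_{\omega,e}\notin\mathcal F(r,C_0)\}\le\gamma$.*

*(b) If $0<x\le1$ and $\Lambda(e-e')\ge xh^r$, then $\mathbf P\{\|f_{\omega,e}-f_{\omega,e'}\|_1\ge c_4xh^r\}\ge5\gamma$.*

**Proof.** Let $e\ne e'$ and $a_j=a_h(e_j-e_j')$. Define $\nu>0$ by $\sum_jH(a_j/\nu)=J$, and put $u=\nu/\lambda$ and $\sigma=\nu J/M$. The ratio $H(ux)/H(x)$ lies between $u$ and $u^2$, and $\lambda J=nh^r$. Therefore
$$\tfrac12uh^r\le\sigma\le uh^r,\qquad\tfrac12\min\{u,u^2\}\le h^{-r}\Lambda(e-e')\le\max\{u,u^2\}.\tag{6}$$

*Step 1: an upper bound on the fluctuation.* Put $\Xi=f_{\omega,e}-f_{\omega,e'}-\mathbf E(f_{\omega,e}-f_{\omega,e'})$. We show that
$$\mathbf E\|h^i\,\Xi^{(i)}\|_1^2\le c\sigma^2\qquad\text{for }i\in\{0,k\}.\tag{7}$$
We have $h^i\Xi^{(i)}=(2M)^{-1}\sum_j\xi_j$, where $\xi_j$ is the centered version of $h^i[\varrho_j^+(\cdot-e_j)-\varrho_j^+(\cdot-e_j')]^{(i)}$. For $0\le i\le k+1$, the function $h^i(\varrho_j^+)^{(i)}$ has $L_1$ norm at most $c$ and $L_2$ norm at most $c\sqrt J$. Hence
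$$\|\xi_j\|_1\le ca_j,\qquad\|\xi_j\|_2^2\le cJa_j^2.$$
The terms with $a_j>\nu$ have total $L_1$ norm at most $c\sum_{a_j>\nu}a_j\le c\nu J$.

For the other indices put $F_j(v)=\mathbf E\{\xi_j\mid\pi(j)=v\}$, so that $\sum_vF_j(v)=0$. Given $\pi$, the $\xi_j$ are independent. Summing over these indices only, we get
$$\sum_{j\ne j'}\mathbf E\langle\xi_j,\xi_{j'}\rangle=\frac1{M(M-1)}\sum_{v=1}^M\Big(\sum_j\|F_j(v)\|_2^2-\Big\|\sum_jF_j(v)\Big\|_2^2\Big)\le\sum_j\mathbf E\|\xi_j\|_2^2.$$
Thus
$$\mathbf E\Big\|\sum_{a_j\le\nu}\xi_j\Big\|_2^2\le cJ\sum_{a_j\le\nu}a_j^2\le c\nu^2J^2.$$
All these functions vanish outside $B$, so (7) follows.

*Step 2: a lower bound on the part that depends on the signs.* Put $\delta_{jb}=\varphi_b(\cdot-e_j)-\varphi_b(\cdot-e_j')$ and
$$S=\frac{J'}{2MJ}\sum_j\sum_{b\in A_{\pi(j)}}\varepsilon_{jb}\delta_{jb},\qquad\zeta_j=\frac{J'}J\sum_{b\in A_{\pi(j)}}|\delta_{jb}|.$$
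The function $S$ is half the difference of the values of $\Xi$ at $(\pi,\varepsilon)$ and $(\pi,-\varepsilon)$. So (7) gives $\mathbf E\|S\|_1^2\le c\sigma^2$.

Fix $y$. For each $j$, at most two indices $b\in\{1,\dots,J\}$ have $\delta_{jb}(y)\ne0$. Khintchine's inequality yields
$$\mathbf E|S(y)|\ge\frac cM\,\mathbf E\Big(\sum_j\zeta_j(y)^2\Big)^{1/2}.$$
Let $\theta_j=\min\{1,a_j/\nu\}$. Then $\sum_j\theta_j^2\le J'$ and $\sum_j\theta_ja_j=\nu J$. For $i\ne j$,
$$\mathbf P\{\zeta_i(y)\ne0\mid\pi(j)\}\le\frac{2M/J'}{M-1}\le\frac4{J'}.$$
Hence $\Theta=1+\sum_i\theta_i^21_{\{\zeta_i(y)\ne0\}}$ satisfies $\mathbf E\{\Theta\mid\pi(j)\}\le6$. Since $\zeta_j$ depends only on $\pi(j)$, the Cauchy–Schwarz inequality and the conditional Jensen inequality give
$$\mathbf E\Big(\sum_j\zeta_j(y)^2\Big)^{1/2}\ge\sum_j\theta_j\mathbf E\{\zeta_j(y)\Theta^{-1/2}\}\ge6^{-1/2}\sum_j\theta_j\mathbf E\zeta_j(y).$$
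Because $\|\varphi(\cdot-t)-\varphi\|_1\ge c\min\{1,|t|\}$, we have $\int\mathbf E\zeta_j=J^{-1}\sum_b\|\delta_{jb}\|_1\ge ca_j$. Integration over $y$ now shows that $\mathbf E\|S\|_1\ge c\sigma$.

*Step 3: conclusion.* By the Paley–Zygmund inequality, $\mathbf P\{\|S\|_1\ge c\sigma\}\ge10\gamma$ for a constant $\gamma>0$. At one of the two points $(\pi,\pm\varepsilon)$, the norm $\|f_{\omega,e}-f_{\omega,e'}\|_1$ is at least $\|S\|_1$. Under the assumption of (b), (6) gives $u\ge x$ and hence $\sigma\ge xh^r/2$. This proves (b).

For (a), put $C_0=1+\sup_{t>0}t^{-r}\|\Delta_t^kf_0\|_1$. We may assume $e\ne0$, and we take $e'=0$. Then $\Xi=f_{\omega,e}-\mathbf Ef_{\omega,e}$, and (6) gives $u\le\sqrt{2\kappa}$. If $\kappa$ is small enough, (7) and Markov's inequality show that with probability at least $1-\gamma$,
$$2^k\|\Xi\|_1+h^k\|\Xi^{(k)}\|_1\le h^r.$$
On this event, $\|\Delta_t^k\Xi\|_1\le h^r\min\{1,(t/h)^k\}\le t^r$ for all $t>0$. Since $\mathbf Ef_{\omega,e}$ is a mixture of translates of $f_0$, we obtain $f_{\omega,e}\in\mathcal F(r,C_0)$. □

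### 5.3 Proof of Theorem 2

For the upper bound, fit $\hat g$ to the pairs $(Z_i,Y_i-U_i)$, $i\le l$, and put $m_l(u,z)=u+\hat g(z)$. Apply Theorem 1 with bandwidth $h'=\max\{h,N^{-1/(2r+1)}\}$. For $n\ge4$, Lemma 1(b) gives $Q_l(h')\le48Q_n(h')\le48Q_n(h)$. Optimizing over $\hat g$ and $h$ gives the claim.

Write $R=R_{n,N}(\mathcal G)$. If $g$ is fixed and $Z$ is constant, the data amount to $n+N\le2N$ observations from an arbitrary density in $\mathcal F(r,C)$. After enlarging $C_0$ if necessary, the classical lower bound gives $R\ge cN^{-r/(2r+1)}$.

For the other term, let $1/h\ge8$ be a power of two and suppose that $q=Q_n(h)>0$. We shall prove that
$$q\le c_*\Big(xh^r+\frac Rx+\frac{q^2}{h^r}\Big)\qquad\text{for all }0<x\le1,\tag{8}$$
where $c_*\ge1$ depends only on $r$. To do so, we construct a regression estimate from an arbitrary density estimate $\hat f$ with maximal risk $R'$.

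*Step 1: a simulated density problem.* Let $\bar g$ be as in Lemma 1(c). Let $z_0,\dots,z_M$ be further independent copies of $Z$, and put $e_j=g(z_j)-\bar g(z_j)$ for $1\le j\le M$. For the moment, condition on all these quantities.

Given $\omega$, define an input distribution $P_\omega$ as follows. Draw an index which equals $0$ with probability $1/2$ and each of $1,\dots,M$ with probability $1/(2M)$.

- For an index $j\ge1$, set $Z=z_j$ and $U=V-\bar g(z_j)$, where $V$ has density $\varrho_j^+$.
- For the index $0$, set $Z=z_0$ and $U=V-g(z_0)$, where $V$ has density $M^{-1}\sum_j\varrho_j^-$.

Under $P_\omega$, the output $U+g(Z)$ has density $f_{\omega,e}$.

Draw $\omega$, generate the data (1) from $P_\omega$, and apply $\hat f$ to them. Let $I=(I_1,\dots,I_n)$ be the indices of the first $n$ inputs. The vector $I$ is independent of $\omega$. Given $I$, the whole experiment can be simulated from $\bar g$, the points $z_0,\dots,z_M$ and the values
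$$g(z_0),\ g(z_{I_1}),\dots,g(z_{I_n}).\tag{9}$$

*Step 2: recovering the errors.* Put $\tau=c_4xh^r/4$ and $\mathcal E=\{e'\in[-1,1]^M:\Lambda(e')\le\kappa h^r\}$. By compactness, $\mathcal E$ has a finite $\tau$-net $\mathcal E_0\subset\mathcal E$ for the pseudometric $\max_\omega\|f_{\omega,e'}-f_{\omega,e''}\|_1$. Let $\hat e$ be the first $e'\in\mathcal E_0$ with
$$\mathbf P\{\|\hat f-f_{\omega,e'}\|_1>2\tau\mid I\}\le2\gamma,$$
and let $\hat e=0$ if there is none. This rule is measurable by Fubini's theorem. Apart from $\bar g$, it uses only the values (9) of $g$.

Suppose that $e\in\mathcal E$. By Markov's inequality,
$$\mathbf P\{\|\hat f-f_{\omega,e}\|_1>\tau,\ f_{\omega,e}\in\mathcal F(r,C)\}\le R'/\tau.$$
Apply Markov's inequality to the conditional probability of this event given $I$, and use Lemma 2(a). Outside a set of values of $I$ with probability at most $R'/(\gamma\tau)$, we obtain
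$$\mathbf P\{\|\hat f-f_{\omega,e}\|_1>\tau\mid I\}\le2\gamma.$$
When this holds, some element of $\mathcal E_0$ satisfies the condition defining $\hat e$, and so
$$\mathbf P\{\|f_{\omega,\hat e}-f_{\omega,e}\|_1>3\tau\mid I\}\le4\gamma.$$
Given $I$, the vector $\hat e$ is fixed and $\omega$ has its original distribution. Lemma 2(b) therefore forces $\Lambda(\hat e-e)<xh^r$.

In all cases, (5) gives $\Lambda(\hat e-e)\le4\kappa h^r+4\Lambda(e)$. This is at most $8\kappa h^r$ if $e\in\mathcal E$, and at most $8\Lambda(e)^2/(\kappa h^r)$ otherwise. Removing the conditioning and using Lemma 1(c), we find
$$\mathbf E\Lambda(\hat e-e)\le xh^r+8\kappa h^r\frac{R'}{\gamma\tau}+\frac{8\,\mathbf E\Lambda(e)^2}{\kappa h^r}\le c\Big(xh^r+\frac{R'}x+\frac{q^2}{h^r}\Big).\tag{10}$$

*Step 3: the regression estimate.* Suppose that $3n+M\le5n$ observations of $(Z,g(Z))$ and a new point $z$ are given. Use $3n$ observations to compute $\bar g$. Choose $j^*$ uniformly from $\{1,\dots,M\}$ and set $z_{j^*}=z$. Use the remaining $M$ observations for the other points among $z_0,\dots,z_M$.

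Draw $I$ conditionally on the event that none of its entries equals $j^*$. This event has probability at least $1-n/(2M)\ge1/2$. All values in (9) are now known, so we can predict $g(z)$ by $\bar g(z)+\hat e_{j^*}$.

If $z$ is an independent copy of $Z$, the points $z_0,\dots,z_M$ are independent of $j^*$. The risk of this randomized estimate is thus at most
$$\frac2M\sum_{j=1}^M\mathbf E\ell(\hat e_j-e_j)=2\,\mathbf E\Lambda(\hat e-e),$$
where $I$ is no longer conditioned. Parts (a) and (b) of Lemma 1, together with (10), prove (8) on letting $R'\downarrow R$.

*Step 4: choice of the bandwidth.* If $Q_n$ vanishes identically, there is nothing more to prove. Otherwise $\beta(h)=Q_n(h)/h^r$ tends to infinity as $h\to0$. Since $\ell_h\le1/\lambda$, we have
$$\beta(1/8)\le8^{2r+1}/n\le1/(4c_*)\qquad\text{for }n\ge n_0(r).$$
By (5), $\beta(h/2)\le2^{2r+3}\beta(h)$. Hence there is a power of two $1/h\ge8$ for which $\beta=\beta(h)$ satisfies
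$$\frac{2^{-2r-3}}{4c_*}\le\beta\le\frac1{4c_*}.$$
Insert $x=\beta/(4c_*)$ in (8). The first and third terms on the right-hand side together contribute at most $q/2$. Therefore
$$R\ge\frac{\beta^2h^r}{8c_*^2}\ge c\,\big(h^r+Q_n(h)\big).\qquad□$$

### 5.4 Proof of the upper bound in Theorem 3

The following lemma replaces the disjoint ball argument for nearest neighbor distances (cf., e.g., Liitiäinen, Corona and Lendasse (2010)) by a bound on the overlap of balls.

**Lemma 3.** *For $x_1,\dots,x_j\in[0,1]^d$, let $\rho_i$ be the supremum of $|g(x_i)|$ over all $(p,2C)$-smooth $g$ with $g(x_{i'})=0$ for $i'\ne i$. Then $\sum_i\min\{1,\rho_i\}^{d/p}\le c(p,d,C)$.*

**Proof.** Consider the indices with $\rho_i>0$, and define $\delta_i$ by $\delta_i^p=\min\{1,\rho_i\}/2$. By scaling, there are $(p,2C)$-smooth functions $g_i$ with $g_i(x_{i'})=\delta_i^p1_{\{i=i'\}}$. Let $D$ be the dimension of the space of polynomials of degree less than $p$, and let $0<\eta\le1$.

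Suppose that a point $x$ lies in $D+1$ of the balls with centers $x_i$ and radii $\eta\delta_i$. Let $P_i$ be the Taylor polynomial of $g_i$ at $x$ of degree $\lceil p\rceil-1$. For these $D+1$ indices,
$$\big|\delta_{i'}^{-p}P_i(x_{i'})-1_{\{i=i'\}}\big|\le c\eta^p.$$
For a sufficiently small constant $\eta$, the matrix $(\delta_{i'}^{-p}P_i(x_{i'}))$ is therefore invertible. But its rank is at most $D$. So no point lies in more than $D$ balls, and comparing volumes gives $\sum_i\delta_i^d\le c$. □

Let $m_l(x)$ be the supremum of $g(x)$ over all $(p,C)$-smooth $g$ interpolating the first $l$ pairs, truncated to $B$. This estimate is Borel measurable. Indeed, restricting the derivatives of order less than $p$ at the origin to $[-i,i]$ gives a class that is compact under locally uniform convergence. The supremum over this class is upper semicontinuous in $x$ and the data, and we then let $i\to\infty$.

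Put $\Delta=m_l(X)-m(X)$. Lemma 3 and the exchangeability of $X_1,\dots,X_l,X$ give $\mathbf E|\Delta|^{1/s}\le c/n$. We use the inequality $a_h(t)^\beta\le(|t|/h)^{1/s}$ for $\beta\ge1/s$, and Jensen's inequality if $s<1/2$. This gives
$$\mathbf E\ell_h(\Delta)\le c\cdot\begin{cases}n^{-1}h^{-r-1}&\text{for every }s,\\ n^{-1-2s}h^{-r-3}&\text{if }s<1/2,\\ n^{-2}h^{-r-1-1/s}&\text{if }s\ge1/2,\\ n^{-1}h^{-1/s}&\text{if }s\ge1.\end{cases}$$
In each case of (4), the corresponding line equals $h^r$ at $h=n^{-\alpha/r}$. Theorem 1 with bandwidth $\max\{n^{-\alpha/r},N^{-1/(2r+1)}\}$ gives the result. □

### 5.5 Proof of the lower bound in Theorem 3

Apart from the density $f_0$, the notation of Sections 5.2 and 5.3 is not retained. Throughout, $n$ is sufficiently large. We repeatedly use an elementary fact: if the derivatives of order $i$ of a function are bounded by $c\delta^{p-i}$ for $0\le i\le\lceil p\rceil$, then the function is $(p,c')$-smooth with $c'$ independent of $\delta$.

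Let $h=n^{-\alpha/r}$. Put $\delta=n^{-1/d}$ in the first two cases of (4), and $\delta=h^{1/p}$ in the last two. Set
$$M=\delta^{-d},\qquad t=\min\{h,\delta^p\},\qquad v=\delta^{\min\{p,1\}}.$$
Then $M\le n$. We have $t=h$ except in the second case, and $Mh\ge1$ except in the fourth. In all four cases,
$$\frac th\cdot\frac{\min\{M,\sqrt{M/h}\}}n=h^r.\tag{11}$$

*The models.* Let $L=\lceil p\rceil+\lceil r\rceil+5$. Fix a compactly supported $C^\infty$ function $m_*$ of the first coordinate which maps each of $3L+1$ disjoint closed subintervals of $[0,1]$ affinely onto $[0,1]$, with a common slope $c_0>0$. These intervals define slabs of $[0,1]^d$. Number $3L$ of them from $0$ to $3L-1$, and keep the last as a spare slab.

With $m=m_*$ and $X$ in the spare slab, $Y$ can have any density on $[0,1]$. This gives $R^*_{n,N}\ge cN^{-r/(2r+1)}$. It remains to show that $R^*_{n,N}\ge ch^r$.

Consider the integers $b$ with $I_b=[bv,(b+L)v]\subset[1/4,3/4]$. In slab number $b\bmod3L$, take the preimage under $m_*$ of $I_b'=[(b-L)v,(b+2L)v]$. These boxes have disjoint interiors. Pack into each of them the same number $J\asymp vM$ of axis-parallel cubes of side $3L\delta/c_0$.

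For a cube $W$ in box $b$, let $A_W$ be the increasing affine function of the first coordinate that maps $W$ onto $I_b'$. Call the middle third of the central axis of $W$ in this direction the *segment* of $W$. It is mapped onto $I_b$. Let $\chi_W$ be a rescaled copy of a fixed $C^\infty$ cutoff, supported inside $W$ and equal to one on the segment. We use models
$$m=m_*+\sum_W\chi_W\cdot(A_W-m_*+u_W\circ A_W),\qquad\|u_W^{(i)}\|_\infty\le\delta^pv^{-i}\quad(0\le i\le\lceil p\rceil).\tag{12}$$
If $p\ge1$, then $A_W=m_*$ on $W$. If $p<1$, their difference on $W$ is affine and bounded by $3L\delta^p$. Each summand therefore has derivatives of order $i$ bounded by $c\delta^{p-i}$. As the supports are disjoint, $m$ is $(p,C_0)$-smooth for a suitable $C_0$.

*The input distribution.* Each cube that we use receives mass $\mu=\kappa/n$ on its segment, where $\kappa\le1/4$ is a small constant. Within the cube we prescribe the density of $V=A_W(X)$, and the output is $V+u_W(V)$. The remaining mass is placed in the spare slab so that it contributes $f_0-f_1$ to the output density. The function $f_1$ is specified below. Its integral equals the total mass of the cubes, and $0\le f_1\le1_{[1/4,3/4]}\le f_0$.

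The input distribution will not depend on the unknown parameters, so the $N$ additional inputs carry no information. We call a cube *hit* if it contains one of $X_1,\dots,X_n$. Any $j$ given cubes are all hit with probability at most $(n\mu)^j=\kappa^j$.

**Case A: $h\le10Lv$.** Here we use a random sign argument of the kind introduced by Bakhvalov (1959) for integration. Put $h'=h/(30L)$ and $t'=t/(30L)$. Each interval $[bv,(b+1)v]$ contains $J_0=\lfloor v/(3h')\rfloor\ge1$ nonoverlapping intervals of length $3h'$.

For each $b$, form $\min\{J,J_0\}$ disjoint groups, each consisting of $k_1$ cubes and $k_2$ of these intervals, where
$$k_1\asymp\max\{1,Mh\},\qquad k_2\asymp\max\{1,1/(Mh)\}.$$
The total number of groups is of order $1/(k_2h)$. Unused cubes have $u_W=0$.

Rescale a fixed compactly supported $C^\infty$ density to the middle third of each interval of a group $G$, and let $\varrho_G$ be the average of these $k_2$ densities. In every cube of $G$, let $V$ have density $\varrho_G$, and let $u_W\equiv\theta_Wt'$ with $\theta_W\in\{-1,1\}$. Take
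$$f_1=\frac{\mu k_1}2\sum_G\big[\varrho_G(\cdot-t')+\varrho_G(\cdot+t')\big].$$
This is bounded by $c\kappa M/n\le1$ for small $\kappa$. The output density is
$$f=f_0+\mu\sum_GS_GD_G,\qquad S_G=\sum_{W\in G}\theta_W,\qquad D_G=\tfrac12\big[\varrho_G(\cdot-t')-\varrho_G(\cdot+t')\big].$$
The supports of the $D_G$ do not overlap, and
$$\|D_G\|_1\ge\frac{ct}h,\qquad\|D_G^{(i)}\|_\infty\le\frac{ct}{k_2h^{i+2}},\qquad\frac{\mu\sqrt{k_1}\,t}{k_2h^2}\asymp\kappa h^r.\tag{13}$$
The last relation follows from (11).

Choose the signs independently in different groups. Within a group, choose them uniformly subject to $|S_G|\le10\sqrt{k_1}$. By (13), $f$ is then $(r,C_0)$-smooth.

Consider any estimate $\hat S_G$, and first omit the constraint in group $G$. With probability at least $1/2$, at least half of its cubes are not hit. Given the data, the sum of their signs is symmetric. By the Paley–Zygmund inequality, its modulus is at least $\sqrt{k_1}/2$ with probability at least $1/12$. Hence
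$$\mathbf P\{|\hat S_G-S_G|\ge\sqrt{k_1}/2\}\ge1/48.$$
The constraint fails with probability at most $1/100$. So under the constrained prior we still have $\mathbf E|\hat S_G-S_G|\ge c\sqrt{k_1}$.

Given $\hat f$, let $\hat S_G$ minimize the $L_1$ distance between $\hat f$ and $f_0+\mu\hat S_GD_G$ on the intervals of $G$. The triangle inequality and (13) give
$$\mathbf E\|\hat f-f\|_1\ge\frac\mu2\sum_G\|D_G\|_1\,\mathbf E|\hat S_G-S_G|\ge ch^r.$$

**Case B: $h>10Lv$.** This occurs only in the second case of (4). Thus $M=n$, $t=\delta^p\le v$, $nh\ge1$ and $J\ge c\sqrt n$. Independent perturbations of the cubes would now make $f$ too rough, so we use perturbations whose random parts cancel.

Let $V$ be uniform on $I_b$ in every cube of box $b$, and put $f_1=\mu J(Lv)^{-1}\sum_b1_{I_b}$. This is at most $c\kappa\le1$.

Choose a number of order $1/h$ of intervals of length $h$ in $[1/3,2/3]$, separated by gaps of length $h$. On the $j$th interval, let $\varphi_j$ be a rescaled copy of a fixed $C^\infty$ bump with values in $[0,1]$ which equals one on the middle half. For a sign vector $\sigma$ put
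$$z_\sigma=(nh)^{-1/2}\sum_j\sigma_j\varphi_j.$$

Arrange the cubes of each box in a cycle, and denote the successor of $W$ by $W^+$. Let the variables $\eta_W$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Let $\psi$ be the cardinal B-spline of order $L$ with support $[0,L]$, and put $\psi_b(y)=\psi(y/v-b)$. For $W$ in box $b$, define
$$\theta_W=z_\sigma(bv)+\eta_W-\eta_{W^+},\qquad T_W(y)=y+\kappa t\theta_W\psi_b(y),\qquad u_W=T_W^{-1}-\mathrm{id}.$$
Since $|\theta_W|\le3$ and $t\le v$, we have $T_W'\ge1/2$ for small $\kappa$, and $T_W$ maps $I_b$ onto itself. Differentiating the inverse gives $\|u_W^{(i)}\|_\infty\le c\kappa tv^{-i}$ for $0\le i\le\lceil p\rceil$. So the condition in (12) holds for small $\kappa$.

Within the cube $W$, the output has density $T_W'/(Lv)$ on $I_b$. The $\eta_W$ cancel around each cycle, and therefore
$$f=f_0+\frac{\kappa\mu Jt}{Lv}\Big(\sum_bz_\sigma(bv)\psi_b\Big)'.$$
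The factor in front is of order $\kappa^2t$.

For $i\le L-2$, the $i$th derivative of the spline in parentheses is a convex combination of $i$th difference quotients of $z_\sigma$. It is thus bounded by $\|z_\sigma^{(i)}\|_\infty$. By (11), $t(nh)^{-1/2}=h^{r+1}$, and it follows that $f$ is $(r,C_0)$-smooth.

Since $Lv<h/10$, the splines $\sum_b\varphi_j(bv)\psi_b$ have disjoint supports and each attains the value one. Consequently
$$f=f_0+\sum_j\sigma_jF_j,$$
where the $F_j$ have disjoint supports and $\|F_j\|_1\ge c\kappa^2h^{r+1}$.

Finally, we compare the laws of the data, with the $\eta_W$ integrated out, for sign vectors $\sigma,\sigma'$ that differ in one place. The numbers $\Delta_b=z_{\sigma'}(bv)-z_\sigma(bv)$ satisfy $|\Delta_b|\le2(nh)^{-1/2}$, and at most $2h/v$ of them are nonzero.

Except on an event of probability at most $\kappa^J/v\to0$, every cycle contains a cube that is not hit. Condition on inputs with this property. Let $d_W\ge0$ be the number of steps along the cycle from $W$ to the first such cube. If $W$ is hit, then $d_W-d_{W^+}=1$. Hence changing $\sigma$ to $\sigma'$ has the same effect on the data as changing each $\eta_W$ to $\eta_W+\Delta_bd_W$.

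The square root of the density of $\eta_W$ is Lipschitz continuous and compactly supported. The squared Hellinger distance between the two conditional laws is therefore at most
$$c\sum_b\ \sum_{W\text{ in box }b}\Delta_b^2d_W^2.$$
Set $d_W=0$ on the exceptional event. Since $\mathbf P\{d_W\ge j\}\le\kappa^j$, the expectation of this bound is at most $c\kappa(h/v)J/(nh)\le c\kappa$. For small $\kappa$ and large $n$, the two laws of the data thus have total variation distance at most $1/2$. Assouad's lemma (cf. Devroye (1987), Chapter 5) gives
$$R^*_{n,N}\ge c\sum_j\|F_j\|_1\ge ch^r.\qquad□$$
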